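\documentclass[10pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\av}[1]{\left\langle{#1}\right\rangle}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Corollary]{corollary}

\title{A Short Proof of Convergence for Degenerate Diffusion\\
by a One-Sided Density Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic samplers are a standard way to draw from diffusion and flow models. Dolga, Dahake and Barber proved that the optimal such sampler reproduces the empirical distribution of a finite training set in the limit of small steps, whatever the schedule. We give a shorter, self-contained proof of their full theorem. By Jensen's inequality and a change of variables, the law of the sampler at high noise is at most $1+o(1)$ times the forward marginal, and a bound in this one direction is enough. The proof needs no auxiliary random chain, Lipschitz estimate, Gr\"onwall argument or iterated limit. It also gives a rate that is linear in the largest step size, up to a logarithmic factor.
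\end{abstract}

\section{Introduction}
Diffusion models~\citep{sohl2015,ho2020} and flow models~\citep{lipman2023,liu2023} turn Gaussian noise into data through a sequence of small denoising steps, which are often taken to be deterministic~\citep{song2021}. \citet{dolga2026} derive a variational objective for such steps, in what they call the Degenerate Diffusion Model. Their main theorem shows that the objective is consistent: on a training set of $N$ points, the optimal sampler finishes next to any given point with probability tending to $1/N$.

Most of the work in their proof lies in locating the sampler at the end of the high-noise steps. They couple it to a second, random chain and control the mean squared distance between the two. This involves a Lipschitz bound on the denoiser, a martingale cancellation and a discrete Gr\"onwall inequality.

We replace the coupling by a comparison of densities, a technique from the analysis of diffusion samplers in total variation (see Section~\ref{sec:related} for its sources). This shortens the argument for three reasons. First, the theorem follows from an \emph{upper} bound on the probability of missing each training point, and Jensen's inequality points in exactly that direction. Second, an inequality between measures survives when both are pushed through a map, so earlier errors are never amplified. Third, the resulting error is polynomial in the inverse noise level, so a single limit finishes the proof. We obtain the theorem with its original hypotheses and conclusion (Theorem~\ref{thm:main}), together with a rate (Corollary~\ref{cor:rate}).

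\section{Background}
\subsection{Degenerate Diffusion}
Let $q(x_0)$ be uniform on distinct training points $a_1,\ldots,a_N\in\R^d$, where $N\ge2$; \citet{dolga2026} write $x_0^n$ for $a_n$. A schedule is a sequence $0=\lambda_0<\lambda_1<\cdots<\lambda_T=1$, and we denote its largest step by $h=\max_t(\lambda_t-\lambda_{t-1})$. The forward process is $x_t=(1-\lambda_t)x_0+\lambda_t\epsilon$, where $\epsilon$ is independent of $x_0$ and has the standard Gaussian density $\phi$. A generator consists of maps $\mu_t:\R^d\to\R^d$. Its sampler draws $\hat x_T\sim\phi$ and sets $\hat x_{t-1}=\mu_t(\hat x_t)$ for $t=T,\ldots,1$.

\subsection{The Optimal Generator}
Write $r_t=\lambda_{t-1}/\lambda_t$ and let $\av{\,\cdot\,}$ denote expectation. For spread noise levels $\sigma_t>0$, the spread objective of \citet{dolga2026} is
\begin{equation}
  \sum_{t=1}^T\frac{1}{2\sigma_t^2}\av{\norm{r_tx_t+(1-r_t)x_0-\mu_t(x_t)}^2}.
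\end{equation}
This is a least squares problem, so its optimum is the conditional mean
\begin{equation}
  \mu_t^*(x)=r_tx+(1-r_t)\sum_{n=1}^N q(a_n\mid x_t=x)\,a_n,
  \qquad
  q(a_n\mid x_t=x)\propto\phi\br{\frac{x-(1-\lambda_t)a_n}{\lambda_t}}.
  \label{eq:optimum}
\end{equation}

\section{Convergence of the Optimal Sampler}
\subsection{Sampler Reparameterisation}
\label{sec:reparam}
We measure the state in units of the noise level. For $t\ge1$, let $z_t=\hat x_t/\lambda_t$ and $s_t=1/\lambda_t-1$, so that $0=s_T<\cdots<s_1$. The forward variable becomes $x_t/\lambda_t=s_tx_0+\epsilon$. Its density, posterior weights and posterior mean are
\begin{equation}
  f_t(z)=\frac1N\sum_{n=1}^N\phi(z-s_ta_n),
  \qquad
  w_n^t(z)=\frac{\phi(z-s_ta_n)}{Nf_t(z)},
  \qquad
  m_t(z)=\sum_{n=1}^N w_n^t(z)\,a_n.
\end{equation}
By \eqref{eq:optimum}, the optimal sampler satisfies $\hat x_{t-1}=r_t\hat x_t+(1-r_t)m_t(z_t)$. For $t\ge2$ we divide by $\lambda_{t-1}$ and put $\delta_t=s_{t-1}-s_t=1/\lambda_{t-1}-1/\lambda_t$. For $t=1$ we use $r_1=0$. The sampler is then
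\begin{equation}
  z_T\sim\phi=f_T,
  \qquad
  z_{t-1}=z_t+\delta_t\,m_t(z_t)\quad(t=T,\ldots,2),
  \qquad
  \hat x_0=m_1(z_1).
  \label{eq:sampler}
\end{equation}

\subsection{Recovering the Data Distribution}

\begin{restatable}[Weak convergence]{theorem}{mainthm}
\label{thm:main}
Fix $N\ge2$ distinct points $a_1,\ldots,a_N\in\R^d$. For each $T$ take any schedule, subject only to $h\to0$ as $T\to\infty$, and let $\hat x_0$ be the output of the sampler with the optimal generator \eqref{eq:optimum}. There are positive radii $\gamma_T\to0$, determined by the schedule and the training points, such that
\[
  p_k:=P\br{\norm{\hat x_0-a_k}\le\gamma_T}\longrightarrow\frac1N
  \qquad\text{for each } k=1,\ldots,N.
\]
In particular, the law of $\hat x_0$ tends weakly to $q(x_0)$.
\end{restatable}

This is Theorem~1 of \citet{dolga2026}. Note that the sampler runs all the way to zero noise, and that the ratios $\lambda_t/\lambda_{t-1}$ may be arbitrarily large near the end.

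\paragraph{Proof sketch.}
Consider one step of \eqref{eq:sampler}, taken from a point where the posterior variance of the data is $v$. The step expands volume by a factor of at least $1+\delta_ts_tv$. By Jensen's inequality, the forward density at the new state is at least $\exp\{-\delta_ts_tv-\delta_t^2v/2\}$ times its value at the old state. The first-order terms of these two factors cancel. Hence the ratio of the sampler's density to $f_t$ grows by a factor of at most $\exp\{O(\delta_t^2)\}$, and it is still at most $1+o(1)$ at noise level $h^{1/6}$ (Lemma~\ref{lem:dom}).

At that level, $f_t$ gives mass at least $1/N-o(1)$ to a ball around $s_ta_k$, so the sampler misses this ball with probability at most $1-1/N+o(1)$. From inside the ball it is carried to $a_k$ (Lemma~\ref{lem:trap}). Thus each $p_k$ is at least $1/N-o(1)$, while their sum is at most one. Appendix~\ref{app:proof} gives the complete argument.

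A different choice of the intermediate noise level gives a rate, as we verify in Appendix~\ref{app:rate}.

\begin{restatable}[Rate]{corollary}{ratecor}
\label{cor:rate}
With the radii constructed for Theorem~\ref{thm:main}, $|p_k-1/N|=O\big(h\log^{5/2}(1/h)\big)$ as $h\to0$. The implied constant depends only on $d$ and the training points.
\end{restatable}

\paragraph{Remarks.}
Let $R$ and $b$ be the largest and smallest distances between distinct training points. Our radius is $\gamma_T=(N-1)R\exp\{-b^2(1-\lambda_1)^2/(4\lambda_1^2)\}$. Once $\lambda_1\le1/2$, it is no larger than the radius $(N-1)R\exp\{-b^2/(16\lambda_1^2)\}$ of the original proof. That proof states no rate, and its error term, as written, decays at best like $\log^{-2/3}(1/h)$.

\section{Comparison with the Coupling Proof}
We compare the two arguments stage by stage.

\paragraph{High noise.}
\citet{dolga2026} build a reference chain on an enlarged probability space and identify its marginals. They then prove a Lipschitz bound for the posterior mean, split the error into a drift and a martingale difference, and unroll a recursion for its second moment. Here the only random input is $z_T$. The whole stage consists of the pointwise inequalities \eqref{eq:volume} and \eqref{eq:jensen}, multiplied together and integrated. Both proofs use the standard formula for the Jacobian of the posterior mean.

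\paragraph{Low noise.}
The division into two regimes and the trapping argument are theirs, as is the use of disjoint balls to turn lower bounds into limits. We prove the trapping lemma afresh in the variables of \eqref{eq:sampler}, where its induction step is one triangle inequality.

\paragraph{Limit.}
The coupling error contains a factor $\exp\{2R^2/\zeta^3\}$, where $\zeta$ is the noise level separating the regimes. The original proof intersects two events, bounds each by Markov's inequality, and lets first $T\to\infty$ and then $\zeta\to0$. We use one event, one inequality \eqref{eq:miss} and one limit.

\section{Related Work}
\label{sec:related}
The technique behind Lemma~\ref{lem:dom} is not new. \citet{li2023,li2024} analyse deterministic samplers in discrete time by following a density ratio through a change of variables. \citet{liang2025} treat the DDIM step in this way, and show that it is a diffeomorphism. These works bound the total variation distance at a positive noise level, for general data and a prescribed schedule.

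Two recent calculations are closer still. \citet{aghapour2026} bound a one-step density ratio from below at every point, using Jensen's inequality and an estimate of a determinant, in their analysis of a stochastic sampler. \citet[Appendix~E.4]{wang2026} work in the coordinates of Section~\ref{sec:reparam} and combine Jensen's inequality with the same cancellation of linear terms. On a set of good starting points, they bound the density of the iterates within one short step by twice the forward marginal. Lemma~\ref{lem:dom} is the form that this calculation takes for the exact sampler on bounded data, where it needs neither an exceptional set nor a restriction on the step size. Our contribution is the observation that this one-sided bound can replace the entire coupling in the proof of Theorem~\ref{thm:main}.

In continuous time, \citet{wan2025} and \citet{baptista2025} describe how trajectories are captured by the training points. One could also handle the high-noise steps by passing to that setting. Doing so requires the existence of the flow, the fact that it transports the marginals, and an error bound for the Euler scheme, and the low-noise steps would still need a discrete argument. \citet{zhang2026} reaches zero noise by appending a terminal map to a solver that is assumed accurate down to a switching level. The only earlier proof that we know of Theorem~\ref{thm:main}, with its unrestricted schedules, is that of \citet{dolga2026}.

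\section{Conclusion}
Consistency of the optimal degenerate sampler rests on two elementary facts. At high noise, no set receives much more mass from the sampler than from the forward process. At low noise, a ball around each training point cannot be left. Together they give the theorem of \citet{dolga2026} for every schedule with vanishing steps, entirely in discrete time and with a nearly linear rate.

\section*{Use of Large Language Models}
This note, including its proofs, was written by Claude, a large language model.

\begin{thebibliography}{99}

\bibitem[Aghapour and Bayraktar(2026)]{aghapour2026}
Ahmad Aghapour and Erhan Bayraktar.
Why Diffusion Sampling Can Ignore Ambient Dimension: Rate-Distortion Bounds in KL and TV.
arXiv:2605.07969 (the version with this title), 2026.

\bibitem[Baptista et~al.(2025)]{baptista2025}
Ricardo Baptista, Agnimitra Dasgupta, Nikola B. Kovachki, Assad Oberai, and Andrew M. Stuart.
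Memorization and Regularization in Generative Diffusion Models.
arXiv:2501.15785, 2025.

\bibitem[Dolga et~al.(2026)]{dolga2026}
Rares Dolga, Harshad Dahake, and David Barber.
A Discrete-Time Variational Objective for Degenerate Diffusion and Equivalence to Flow Matching.
arXiv:2611.00800, 2026.

\bibitem[Ho et~al.(2020)]{ho2020}
Jonathan Ho, Ajay Jain, and Pieter Abbeel.
Denoising Diffusion Probabilistic Models.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Li et~al.(2023)]{li2023}
Gen Li, Yuting Wei, Yuxin Chen, and Yuejie Chi.
Towards Faster Non-Asymptotic Convergence for Diffusion-Based Generative Models.
arXiv:2306.09251, 2023.

\bibitem[Li et~al.(2024)]{li2024}
Gen Li, Yuting Wei, Yuejie Chi, and Yuxin Chen.
A Sharp Convergence Theory for the Probability Flow ODEs of Diffusion Models.
arXiv:2408.02320, 2024.

\bibitem[Liang et~al.(2025)]{liang2025}
Jiadong Liang, Zhihan Huang, and Yuxin Chen.
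Low-Dimensional Adaptation of Diffusion Models: Convergence in Total Variation.
arXiv:2501.12982, 2025.

\bibitem[Lipman et~al.(2023)]{lipman2023}
Yaron Lipman, Ricky T. Q. Chen, Heli Ben-Hamu, Maximilian Nickel, and Matthew Le.
Flow Matching for Generative Modeling.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Liu et~al.(2023)]{liu2023}
Xingchao Liu, Chengyue Gong, and Qiang Liu.
Flow Straight and Fast: Learning to Generate and Transfer Data with Rectified Flow.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Sohl-Dickstein et~al.(2015)]{sohl2015}
Jascha Sohl-Dickstein, Eric Weiss, Niru Maheswaranathan, and Surya Ganguli.
Deep Unsupervised Learning using Nonequilibrium Thermodynamics.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Song et~al.(2021)]{song2021}
Jiaming Song, Chenlin Meng, and Stefano Ermon.
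Denoising Diffusion Implicit Models.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Wan et~al.(2025)]{wan2025}
Zhengchao Wan, Qingsong Wang, Gal Mishne, and Yusu Wang.
Elucidating Flow Matching ODE Dynamics via Data Geometry and Denoisers.
In \emph{International Conference on Machine Learning}, 2025. arXiv:2412.18730.

\bibitem[Wang and Zhang(2026)]{wang2026}
Shihao Wang and Xueru Zhang.
Score Accuracy and the Query Complexity of Diffusion Sampling.
arXiv:2612.27482, 2026.

\bibitem[Zhang(2026)]{zhang2026}
Shiheng Zhang.
Asymptotic Preservation and Uniform Accuracy of Diffusion and Flow-Matching Samplers.
arXiv:2607.04113, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} (Weak Convergence)}
\label{app:proof}

\textbf{Notation.} We use the sampler in the form \eqref{eq:sampler}, with $f_t$, $w_n^t$ and $m_t$ from Section~\ref{sec:reparam}. Set
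\[
  R=\max_{n,k}\norm{a_n-a_k},\quad
  b=\min_{n\ne k}\norm{a_n-a_k},\quad
  K=\frac{R^2+R^4}{2},\quad
  \eta(s)=(N-1)R\,e^{-b^2s^2/4}.
\]

\begin{lemma}[Domination]
\label{lem:dom}
For every $1\le\tau\le T$ and every Borel set $A\subseteq\R^d$,
\begin{equation}
  P(z_\tau\in A)\le e^{Kh/\lambda_\tau^5}\int_A f_\tau(z)\,dz.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\ge2$ and drop this index from $s_t$, $\delta_t$, $w_n^t$ and $m_t$, so that the step is $\Phi(z)=z+\delta m(z)$. At a point $z$, let $C=\sum_n w_n(a_n-m)(a_n-m)^\top$ and $v=\tr C=\sum_n w_n\norm{a_n-m}^2$. Since $m$ lies in the convex hull of the training points, $v\le R^2$.

\textbf{Volume.} We have $\nabla\log w_n=(sa_n-z)-(sm-z)=s(a_n-m)$, and therefore $\nabla\Phi=I+\delta sC\succeq I$. Integrating along a segment gives $(z-z')^\top(\Phi(z)-\Phi(z'))\ge\norm{z-z'}^2$, so $\Phi$ is injective. The eigenvalues of $C$ are nonnegative, and $\log(1+u)\ge u-u^2/2$ for $u\ge0$, so
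\begin{equation}
  \det\nabla\Phi(z)\ge1+\delta sv\ge\exp\left\{\delta sv-\tfrac12\delta^2s^2v^2\right\}.
  \label{eq:volume}
\end{equation}

\textbf{Density.} Since $\Phi(z)-s_{t-1}a_n=(z-sa_n)-\delta(a_n-m)$, expanding the square in each Gaussian gives
\begin{equation}
  \frac{f_{t-1}(\Phi(z))}{f_t(z)}
  =\sum_{n=1}^N w_n\exp\left\{\delta(z-sa_n)^\top(a_n-m)-\tfrac12\delta^2\norm{a_n-m}^2\right\}
  \ge\exp\left\{-\delta sv-\tfrac12\delta^2v\right\}.
  \label{eq:jensen}
\end{equation}
The inequality is Jensen's, with $\sum_n w_n(a_n-m)=0$ and $\sum_n w_na_n^\top(a_n-m)=v$.

\textbf{Change of variables.} In the product of \eqref{eq:volume} and \eqref{eq:jensen} the terms $\pm\delta sv$ cancel. With $c_t=\frac12\delta_t^2(R^2+s_t^2R^4)$, this leaves $f_t(z)\le e^{c_t}f_{t-1}(\Phi(z))\det\nabla\Phi(z)$ for every $z$. Suppose that $P(z_t\in A)\le M\int_Af_t$ for all Borel sets $A$. As $\Phi$ is smooth and injective,
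\[
  P(z_{t-1}\in A)
  \le M\int_{\Phi^{-1}(A)}f_t
  \le Me^{c_t}\int_{\Phi^{-1}(A)}(f_{t-1}\circ\Phi)\det\nabla\Phi
  \le Me^{c_t}\int_Af_{t-1}.
\]
At $t=T$ we may take $M=1$. By induction, at $t=\tau$ we may take $M=\exp\sum_{t>\tau}c_t$.

\textbf{Summation.} For $t>\tau$ we have $\delta_t=(\lambda_t-\lambda_{t-1})/(\lambda_t\lambda_{t-1})\le h/\lambda_\tau^2$ and $\max\{1,s_t\}\le1/\lambda_\tau$, so $c_t\le Kh\,\delta_t/\lambda_\tau^4$. The lemma follows because $\sum_{t>\tau}\delta_t=s_\tau\le1/\lambda_\tau$.
\end{proof}

The second lemma adapts the trapping argument of \citet{dolga2026}.

\begin{lemma}[Trapping]
\label{lem:trap}
Let $1\le\tau\le T$ satisfy $\eta(s_\tau)\le b/4$. If $\norm{z_\tau-s_\tau a_k}\le bs_\tau/4$, then $\norm{\hat x_0-a_k}\le\eta(s_1)$.
\end{lemma}

\begin{proof}
Suppose that $\norm{z_t-s_ta_k}\le bs_t/4$ for some $1\le t\le\tau$. For $n\ne k$ we then have $\norm{z_t-s_ta_n}\ge3bs_t/4$, so $w_n^t(z_t)\le\phi(z_t-s_ta_n)/\phi(z_t-s_ta_k)\le e^{-b^2s_t^2/4}$. Since $s_t\ge s_\tau$,
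\begin{equation}
  \norm{m_t(z_t)-a_k}\le R\sum_{n\ne k}w_n^t(z_t)\le\eta(s_t)\le b/4.
  \label{eq:close}
\end{equation}
If $t\ge2$, the supposition therefore passes to the next step:
\[
  \norm{z_{t-1}-s_{t-1}a_k}
  \le\norm{z_t-s_ta_k}+\delta_t\norm{m_t(z_t)-a_k}
  \le b(s_t+\delta_t)/4=bs_{t-1}/4.
\]
By induction \eqref{eq:close} holds at $t=1$, where $m_1(z_1)=\hat x_0$.
\end{proof}

\mainthm*

\begin{proof}
\textbf{Setup.} Take $\gamma_T=\eta(s_1)>0$, which tends to zero because $s_1\ge1/h-1$. Let $\tau$ be the least index with $\lambda_\tau\ge h^{1/6}$. Then $\tau\ge1$ and $\lambda_\tau<h^{1/6}+h$, so that $s_\tau\to\infty$ and $h/\lambda_\tau^5\le h^{1/6}\to0$. Let $T$ be large enough that $\eta(s_\tau)\le b/4$.

\textbf{Lower bound.} Let $A_k$ be the closed ball with centre $s_\tau a_k$ and radius $bs_\tau/4$. The $k$th component of $f_\tau$ alone gives $A_k$ mass $\frac1NP(\norm{\epsilon}\le bs_\tau/4)$. By Lemma~\ref{lem:trap} and then Lemma~\ref{lem:dom},
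\begin{equation}
  1-p_k\le P(z_\tau\notin A_k)
  \le e^{Kh/\lambda_\tau^5}\br{1-\frac1NP\br{\norm{\epsilon}\le bs_\tau/4}}.
  \label{eq:miss}
\end{equation}
The right-hand side tends to $1-1/N$, so $p_k\ge1/N-o(1)$ for every $k$.

\textbf{Upper bound.} Since $\gamma_T\le\eta(s_\tau)\le b/4$, the balls of radius $\gamma_T$ about $a_1,\ldots,a_N$ are disjoint. Hence $p_k\le1-\sum_{n\ne k}p_n\le1/N+o(1)$.

\textbf{Weak convergence.} A bounded continuous function $g$ equals $g(a_k)+o(1)$ uniformly on the $k$th of these balls, and $\hat x_0$ misses all of them with probability $o(1)$. Thus $\av{g(\hat x_0)}\to\frac1N\sum_kg(a_k)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:rate} (Rate)}
\label{app:rate}

\ratecor*

\begin{proof}
Inequality \eqref{eq:miss} holds for any $\tau\ge1$ with $\eta(s_\tau)\le b/4$. Put $L=\log(1/h)$ and, for small $h$, let $\tau$ be the least index with $\lambda_\tau\ge b/(9\sqrt L)$. Then $h/\lambda_\tau^5=O(hL^{5/2})$. Also $\lambda_\tau<b/(9\sqrt L)+h$, so for small $h$ we have $bs_\tau\ge8\sqrt L$ and $\eta(s_\tau)\le b/4$. Markov's inequality gives
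\[
  P\br{\norm{\epsilon}>bs_\tau/4}
  \le P\br{\norm{\epsilon}^2>4L}
  \le e^{-L}\av{e^{\norm{\epsilon}^2/4}}=2^{d/2}h.
\]
Now \eqref{eq:miss} yields $p_k\ge1/N-O(hL^{5/2})$ for every $k$, and $p_k\le1-\sum_{n\ne k}p_n$ yields the matching upper bound.
\end{proof}

\end{document}
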